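# Limits of Convex Decoding in Generalized Distributed Compressive Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized Distributed Compressive Sensing (GDCS) lets sensors split the cost of measuring shared components, and it recovers the signals by a convex program. We show that convexity can cancel the saving. For every large $J$ and $J\le K\le N\le JK$, we construct a class of ensembles of $J$ signals of length $N$. Its members have at most $K$ coordinates of partial common information, each following a pattern from a known list, and at most $\lceil K/J\rceil$ innovation entries. With $O(K\ln^5J/J)$ Gaussian measurements per sensor, a polynomial-time iteration recovers the whole class stably. In contrast, every convex penalty fixed in advance needs $(1/2-o(1))K$ measurements at some sensor to recover each member exactly with probability $1/2$. In a second example, with random supports and Gaussian values, weighted $l_1$ minimization with the true correlation structure and any fixed positive weights loses a factor $\Omega(J/\ln^3J)$ in the total number of measurements.

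## I. Introduction

A $K$-sparse signal of length $N$ can be recovered stably from $O(K\ln(eN/K))$ Gaussian measurements, either by $l_1$ minimization or by a greedy algorithm [16]. In this setting the two methods need the same order of measurements.

Baron *et al.* [2], [3] studied $J$ sensors that measure correlated signals separately and are decoded jointly. Park, Hwang, Yang and Kim [1] extended that model to GDCS, where a component may be shared by any set of sensors. Their measurement bound lets the members of a set divide the cost of its component. For decoding they use weighted $l_1$ minimization with the same number of measurements at each sensor. Their benchmark, Oracle-GDCS, is this program supplied with the true sensor sets. One may hope that better weights, or a better convex penalty, would come close to their bound whenever stable and efficient recovery is possible.

Earlier work does not decide this question. Atomic norms supply penalties for general models [5], and for unions of subspaces they have guarantees that depend on condition numbers [6]. Optimal rates for certain two-terminal sources are attained in [4], but by message passing with spatially coupled matrices. Polynomial losses are known for particular penalties, such as combinations of structure-inducing norms [7], [8] and total variation [9]. Traonmilin *et al.* [11] optimize over all convex penalties and reduce that problem to penalties generated by points of the model. The closest lower bound is due to Celentano and Montanari [10]. For dense Gaussian matrices and many fixed scalar priors, they show that symmetric convex penalties are strictly worse than message passing. We know of no earlier result that separates *all* convex penalties from a stable polynomial-time decoder by a polynomial factor.

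We obtain such a separation within GDCS. Our contributions are the following.

- We construct an explicit class for which every fixed convex penalty needs about $K/2$ measurements at some sensor for exact recovery of each member (Theorem 2).
- For $J\le K\le N\le JK$, the same class meets the bound of [1] with $O(K\ln^5J/J)$ measurements per sensor. That many also suffice for stable recovery in polynomial time (Theorem 3).
- For Oracle-GDCS with fixed weights, we give a random ensemble on which a factor $\Omega(J/\ln^3J)$ is lost however the measurements are allocated (Theorem 4).

Section II gives background, and Section III builds the signal model. Section IV presents the lower bound and Section V the iterative decoder. Section VI treats random ensembles, and Section VII concludes. The proofs are in the Appendix.

## II. Convex Decoding Background

Let $\Lambda=\{1,\dots,J\}$. We write an ensemble as a matrix $X\in\mathbb R^{N\times J}$ with columns $x_j$, and call its rows *coordinates*. Sensor $j$ reports $y_j=\Phi_jx_j$, where $\Phi_j\in\mathbb R^{M_j\times N}$. The matrices are independent and have i.i.d. centered Gaussian entries. We abbreviate the measurements as $Y=\Phi X$. The symbol $\|\cdot\|$ denotes the Euclidean or Frobenius norm, and $c,C,J_0$ denote positive absolute constants.

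A convex decoder solves

$$\min_{X'}F(X')\quad\text{s.t.}\quad \Phi X'=Y,\tag{1}$$

where $F:\mathbb R^{N\times J}\to\mathbb R\cup\{+\infty\}$ is convex.

**Definition 1 (Exact recovery).** The penalty $F$ *recovers* $X$ if $F(X')>F(X)$ for every $X'\ne X$ with $\Phi X'=\Phi X$. A penalty is *fixed* if it is deterministic and does not depend on $\Phi$ or $Y$. It may depend on the signal class and on $M_1,\dots,M_J$.

Minimizing over the components shows that weighted $l_1$ minimization, with any fixed weights and any fixed family of sensor sets, has the form (1). So do mixed norms, nuclear norms and atomic norms, with or without convex side constraints.

We use two classical facts. First, by Wendel's theorem [12], independent standard Gaussian vectors $g_1,\dots,g_n\in\mathbb R^M$ satisfy

$$\Pr\{0\notin\operatorname{conv}(g_1,\dots,g_n)\}=\Pr\{\operatorname{Bin}(n-1,\tfrac12)\le M-1\}\le e^{-(n-2M)^2/(2n)}\tag{2}$$

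for $M\le n/2$. The last step is Hoeffding's inequality. This formula also underlies the threshold $1/2$ for hypercubes and orthants in [13].

Second, let $G$ be an $n\times m$ standard Gaussian matrix with $n\ge m$. Each of

$$\sigma_{\max}(G)\le\sqrt n+\sqrt m+x,\qquad \sigma_{\min}(G)\ge\sqrt n-\sqrt m-x\tag{3}$$

holds with probability at least $1-e^{-x^2/2}$ [16].

## III. Signal Model

In GDCS the signals have the form

$$x_j=\sum_{\Pi\ni j}z_\Pi ,$$

where $\Pi$ ranges over a family of subsets of $\Lambda$, called the correlation structure. A component $z_\Pi$ is full common information if $\Pi=\Lambda$, innovation information if $|\Pi|=1$, and partial common information otherwise. As in [3], we specify a class of ensembles by its admissible locations and leave the values arbitrary.

### A. Three sensors

The idea appears in the vectors

$$(1,\ m,\ \mathbf 1\{m\text{ odd}\}),\qquad |m|\le L.$$

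In a difference of two of them, the third entry is no larger than the second. If the first two sensors are replicated many times, no such difference is concentrated on one sensor. This is what stable recovery needs.

However, the midpoint of the vectors with indices $m-1$ and $m+1$ differs from the vector with index $m$ only at the third sensor. A convex decoder must compete with this midpoint, and only one sensor can detect it.

### B. The general case

We now realize this behavior with sensor sets, letting every sensor take the third role. Put

$$L=J^5,\qquad t=\lceil\log_2(J(2L+1))\rceil .$$

For $j\in\Lambda$ and an integer $|m|\le L$, define the label

$$a=a(j,m)=(j-1)(2L+1)+L+m=\sum_{r=1}^tb_r(a)2^{r-1},\qquad b_r(a)\in\{0,1\}.$$

Distinct pairs $(j,m)$ have distinct labels. For $\theta=(\theta_0,\dots,\theta_{t+1})$, let

$$\alpha_l(\theta)=\theta_0+\dots+\theta_{l-1}\quad(1\le l\le t),\qquad \alpha_{t+1}(\theta)=\theta_0 .$$

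Divide the sensors into $d=t^2+2t+3$ types, each with at least $s=\lfloor J/d\rfloor$ members.

**Definition 2 (Overlap patterns).** In pattern $a=a(j,m)$ with values $\theta$, the sensors have the following *basic readings*.

| Type | Basic reading |
|---|---|
| private $l$, for $0\le l\le t+1$ | $\theta_l$ |
| tag $(r,l)$, for $1\le r\le t$ and $1\le l\le t+1$ | $\theta_l$ if $b_r(a)=1$, and $\alpha_l(\theta)$ otherwise |
| ramp | $\sum_{r=1}^tb_r(a)\theta_r$ |

If $m$ is odd, sensor $j$ adds one *extra term* to its basic reading. This term is $\theta_0$ if the basic reading is the variable $\theta_{t+1}$, and it is $\theta_{t+1}$ otherwise. The reading vectors obtained as $\theta$ varies form a subspace $V_a\subset\mathbb R^J$.

Every reading is a sum of distinct variables. Thus $V_a$ is spanned by the indicators of $t+2$ sets $\Pi_{a,l}$, where $\Pi_{a,l}$ consists of the sensors whose reading contains $\theta_l$. For large $J$ we have $1<|\Pi_{a,l}|<J$. A pattern is therefore an overlap of $O(\ln J)$ partial common components at one coordinate.

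The values $\theta^*=(1,1,2,4,\dots,2^{t-1},1)$ satisfy $\theta_l^*=\alpha_l(\theta^*)$ for $1\le l\le t+1$. At these values, the basic readings of private and tag sensors do not depend on $a$. The basic ramp reading is $a$, and an extra term equals $1$. Let $v_{j,m}\in V_{a(j,m)}$ be the resulting vector. Its entries lie in $[0,2^t]$, and

$$\tfrac12(v_{j,m-1}+v_{j,m+1})=v_{j,m}+(-1)^me_j\qquad(|m|<L),\tag{4}$$

where $e_j$ is a standard basis vector.

The tags ensure that differences are spread over many sensors for all values of $\theta$.

**Lemma 1 (Differences are spread).** For $J\ge J_0$, any labels $a,a'$ and any $v\in V_a+V_{a'}$,

$$\|v\|_\infty^2\le\mu\|v\|^2,\qquad \mu=\frac{(31t)^2}{s-2}=O\!\left(\frac{\ln^4J}{J}\right).$$

The proof is in Appendix A.

**Definition 3 (Signal class).** Let $J_0\le J\le K\le N$ and $k=\lceil K/J\rceil$. The class $\Sigma$ consists of all $X=Z+E$ such that

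- $Z$ has at most $K$ nonzero rows, each in $\bigcup_aV_a$;
- the innovation $E$ has at most $k$ nonzero entries, all in one column.

## IV. Lower Bound on the Required Number of Measurements

We first evaluate the existing bound on $\Sigma$. Say that an entry $z_\Pi(n)\ne0$ is *charged* to $\Gamma\subseteq\Lambda$ if $\Pi$ meets $\Gamma$ and every sensor of $\Pi\setminus\Gamma$ sees another nonzero component at $n$. The location matrix $\mathbf P$ maps the nonzero entries of the components to the ensemble.

**Theorem 1 ([1, Theorem 3], Achievable, known $\mathbf P$).** Suppose that $\mathbf P$ has full column rank and that, for every $\Gamma$, the sum $\sum_{j\in\Gamma}M_j$ is at least the number of entries charged to $\Gamma$. Then $\mathbf P$ and the measurements determine $X$ almost surely.

In $\Sigma$, each partial common entry has at least $s-2$ private sensors that see nothing else at its coordinate. So $\mathbf P$ has full rank, and such an entry can be charged to $\Gamma$ only if $|\Gamma|\ge s-2$. The hypothesis of Theorem 1 therefore holds once every $M_j$ is at least

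$$k+\frac{K(t+2)}{s-2}=O\!\left(\frac{K\ln^3J}{J}\right).$$

Our main result shows that convex decoders need far more.

**Theorem 2 (Converse, any fixed convex penalty).** Let $\Sigma$ be as in Definition 3, and suppose that

$$\Delta:=K-3k-2\max_jM_j\ge0 .$$

For every fixed convex penalty $F$ there is an ensemble $X\in\Sigma$, depending on $F$ but not on $\Phi$, such that

$$\Pr\{F\text{ recovers }X\}\le e^{-\Delta^2/(4K)} .$$

The proof is in Appendix B. It builds a polytope with vertices in $\Sigma$ such that, from every vertex, there are $K-2k$ directions into the polytope that change only one sensor's signal. Any convex penalty attains its maximum over the polytope at a vertex, and recovery fails there with high probability.

Consequently, a fixed penalty that recovers each member of $\Sigma$ with probability at least $1/2$ needs

$$\max_jM_j\ge\frac{K-3k}{2}-\sqrt K=\left(\frac12-O(J^{-1/2})\right)K.\tag{5}$$

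Each $x_j$ is $2K$-sparse, so separate $l_1$ recovery succeeds with $O(K\ln(eN/K))$ measurements per sensor. When $N=O(K)$ and the $M_j$ are equal, the best joint convex decoder thus improves on this by at most a constant factor.

Knowing which sensor sets occur in $X$ does not remove the obstruction. The proof uses only the first $K$ rows, so the others may be given any fixed content. If $N\ge K+J(2L+1)$, fill one further row with each $v_{j,m}$. Every set $\Pi_{a,l}$ then carries a nonzero component in every ensemble used in the proof. These ensembles belong to the class with $K+J(2L+1)$ in place of $K$, a negligible change for $K\ge J^7$.

## V. Iterative Signal Detection Without Convexity

A lower bound for convex decoders would mean little if the class were ill-conditioned or hard to decode. We show that $\Sigma$ is neither. Let all $M_j=M$, and let the entries of $\Phi_j$ have variance $1/M$. We use the projected Landweber iteration analyzed by Blumensath [14].

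**Algorithm 1.**

1. Set $X^{(0)}=0$.
2. For $r=0,1,\dots$, let $X^{(r+1)}$ be a point of $\Sigma$ nearest to
$$X^{(r)}+\tfrac1{1.1}\Phi^*(Y-\Phi X^{(r)}).$$

The projection can be computed exactly. Fix the sensor $j$ that carries the innovation. Each row has four possible costs, namely its squared distances to

$$\{0\},\qquad \mathbb Re_j,\qquad \bigcup_aV_a,\qquad \bigcup_a(V_a+\mathbb Re_j).$$

These require $O(J^6)$ least-squares problems. Dynamic programming over the rows then enforces the budgets $K$ and $k$, and we keep the best $j$. One iteration takes a number of arithmetic operations polynomial in $N$ and $J$.

**Theorem 3 (Achievable, iterative detection).** Let $\Sigma$ be as in Definition 3, and let

$$M\ge C\,\frac KJ\,\ln^4J\,\ln\frac{JN}{K}.\tag{6}$$

With probability at least $1-e^{-cM}$,

$$0.9\|H\|^2\le\|\Phi H\|^2\le1.1\|H\|^2\qquad\text{for all }H\in\Sigma-\Sigma.\tag{7}$$

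On this event, for every $X\in\Sigma$ and every noise vector $\xi$, Algorithm 1 applied to $Y=\Phi X+\xi$ satisfies

$$\|X^{(r)}-X\|\le1.1\cdot2^{-r}\|Y\|+5\|\xi\| .$$

The proof is in Appendix C. For $N\le JK$, the ratio of (5) to (6) is $\Omega(J/\ln^5J)$.

The exponent of $J$ in this ratio is the largest possible. For any class of $O(K)$-sparse signals that contains a $K$-dimensional subspace, every decoder needs $M\ge K/J$, while separate $l_1$ recovery needs only $O(K\ln(eN/K))$.

Exact recovery in Theorem 2 cannot be replaced by recovery to a constant relative error. With larger $C$ and $J_0$, the proof of (7) gives any fixed isometry constant $\delta>0$. Let $\hat X$ minimize the atomic norm generated by the unit vectors of $\Sigma$. Then $\|\hat X\|\le\|X\|$, and polarization gives $\langle\hat X,X\rangle\ge(1-2\delta)\|X\|^2$. Hence $\|\hat X-X\|\le2\sqrt\delta\,\|X\|$.

## VI. Random Supports and Gaussian Values

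The ensemble in Theorem 2 is chosen against the penalty, and the bound concerns the busiest sensor. For the particular program of [1], both restrictions can be removed.

Let $f_1=f_2=1,f_3=2,\dots$ be the Fibonacci numbers. Let $q=O(\ln J)$ be the least integer with $f_{q-1}\ge10\sqrt J$. Divide the sensors into groups $G_0,\dots,G_q$, each of size at least $s'=\lfloor J/(q+1)\rfloor$.

Define $A\in\{0,1\}^{q\times q}$ by setting $A_{li}=1$ exactly when $l-i$ is zero or a positive odd number. This is a classical example of a zero-one matrix with a large inverse; see [17]. Put

$$\Pi_0=\Lambda,\qquad \Pi_l=\Lambda\setminus\bigcup_{i:A_{li}=1}G_i\quad(1\le l\le q).$$

Each coordinate is active independently with probability $1/J$. At an active coordinate the $q+1$ components take independent standard Gaussian values, and elsewhere they vanish. There is no innovation. Let $N$ be even, and let $K=N/J$ be the expected number of active coordinates.

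Oracle-GDCS with fixed weights minimizes

$$\sum_{n,l}w_{n,l}|z_{\Pi_l}(n)|+\sum_{n,j}w'_{n,j}|z_{\{j\}}(n)|\tag{8}$$

subject to the measurements.

**Theorem 4 (Converse, weighted $l_1$ with known structure).** Let $J\ge J_0$, and fix any positive finite weights in (8). If $\sum_jM_j\le Ks'/100$, then the probability that every minimizer yields the true ensemble is at most $Ce^{-cK}$.

The proof is in Appendix D. Thus (8) needs $\Omega(KJ/\ln J)$ measurements in total.

In contrast, all sensors in a group see the same signal. Pooling their measurements and applying ordinary $l_1$ minimization succeeds with high probability from $O(K\ln J)$ measurements per group [16]. The total is $O(K\ln^2J)$, smaller by a factor $\Omega(J/\ln^3J)$.

## VII. Conclusions

There is a GDCS class on which equal sharing of the measurements saves a factor of nearly $J$, with stable recovery in polynomial time. No fixed convex penalty obtains that saving for exact recovery of every member. Fixed-weight Oracle-GDCS can lose a comparable factor even on random signals.

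Our bounds do not cover penalties adapted to the data, such as the iterative reweighting and the correlation search in [1]. It remains open whether the separation persists when only a bounded number of components overlap at each coordinate.

## Appendix

### A. Proof of Lemma 1

Write $v$ as the reading of pattern $a$ with values $\theta$ minus the reading of pattern $a'$ with values $\theta'$. Let $\eta$ be the largest absolute difference of basic readings over all types. At most two sensors have extra terms, so

$$\|v\|^2\ge(s-2)\eta^2 .$$

It suffices to show that $\|v\|_\infty\le31t\eta$. The private types give $\|\theta-\theta'\|_\infty\le\eta$. If $a=a'$, this already yields $\|v\|_\infty\le2\eta$.

Suppose that $a\ne a'$. After exchanging the patterns if necessary, there is an $r$ with $b_r(a)=0$ and $b_r(a')=1$. The tags $(r,l)$ give $|\alpha_l(\theta)-\theta'_l|\le\eta$, and therefore

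$$|\alpha_l(\theta)-\theta_l|\le2\eta\qquad(1\le l\le t+1).\tag{9}$$

Let $S_l=\theta_0+\dots+\theta_l$ and $\gamma=2^{-t}S_t$. By (9), $|S_{l-1}-S_l/2|\le\eta$ for $1\le l\le t$. Downward induction from $l=t$ gives $|S_l-2^l\gamma|\le2\eta$ for $0\le l\le t$. Using (9) again,

$$\|\theta-\gamma\theta^*\|_\infty\le4\eta,\qquad\|\theta'-\gamma\theta^*\|_\infty\le5\eta .$$

The two basic ramp readings are thus within $4t\eta$ of $\gamma a$ and within $5t\eta$ of $\gamma a'$. They differ by at most $\eta$, so

$$|\gamma|\le|\gamma|\,|a-a'|\le10t\eta .$$

Since $\theta_0^*=\theta^*_{t+1}=1$, each extra term has absolute value at most $|\gamma|+5\eta$. Hence $\|v\|_\infty\le\eta+2(10t+5)\eta\le31t\eta$. ∎

### B. Proof of Theorem 2

We set all rows after the first $K$ to zero and work in $\mathbb R^{K\times J}$.

*Step 1: The polytope.* Let $W$ be the set of vectors in $\{0,\pm1\}^K$ with exactly $k$ nonzero entries. For $j\in\Lambda$ and $\mathbf m\in\{-L,\dots,L\}^K$, let $Z(j,\mathbf m)$ be the matrix whose $n$th row is $v_{j,m_n}$. With $T=2L^2$, define for $w\in W$

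$$X(j,w,\mathbf m)=Z(j,\mathbf m)+\left(T-\frac{\|\mathbf m\|^2}{K}\right)we_j^{\mathsf T}.$$

The coefficient in parentheses is positive. These finitely many matrices belong to $\Sigma$. Let $\mathcal P$ be their convex hull.

*Step 2: At a vertex, fewer than $k$ entries of $\mathbf m$ equal $\pm L$.* Consider the norm

$$\|X\|_\diamond=\sum_j\max\{\|x_j\|_\infty,\ \|x_j\|_1/k\}.$$

The extreme points of $\{x:\|x\|_\infty\le1,\ \|x\|_1\le k\}$ are the vectors of $W$. So the unit ball of $\|\cdot\|_\diamond$ is the convex hull of the matrices $we_j^{\mathsf T}$. Since $2^t\le6JL$ and $1\le K/k\le J$,

$$\|Z(j,\mathbf m)\|_\diamond\le J\cdot2^t\cdot\frac Kk\le B:=6J^3L .$$

A linear functional of dual norm one takes the value $1$ at some $we_j^{\mathsf T}$. It is then at least $T-B>0$ at $X(j,w,0)$. By the separation theorem, $\mathcal P$ contains the $\diamond$-ball of radius $T-B$ about the origin.

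If at least $k$ entries of $\mathbf m$ equal $\pm L$, then for $J>12$,

$$\frac{\|\mathbf m\|^2}{K}\ge\frac{L^2}{J}=J^4L>2B .$$

In that case $\|X(j,w,\mathbf m)\|_\diamond<B+(T-2B)=T-B$. The point is interior to $\mathcal P$ and is not a vertex.

*Step 3: The bad ensemble.* Choose a vertex $X=X(j,w,\mathbf m)$ at which $F$ is largest. This choice does not involve $\Phi$. By convexity,

$$F(X')\le F(X)\qquad\text{for all }X'\in\mathcal P.\tag{10}$$

By Step 2, there is a set $I$ of exactly $K'=K-2k$ rows $n$ with $|m_n|<L$ and $w_n=0$. For $n\in I$, the average of $\|\mathbf m+e_n\|^2$ and $\|\mathbf m-e_n\|^2$ is $\|\mathbf m\|^2+1$. Together with (4), this gives

$$\tfrac12\big[X(j,w,\mathbf m+e_n)+X(j,w,\mathbf m-e_n)\big]=X+h_ne_j^{\mathsf T},\qquad h_n=(-1)^{m_n}e_n-\frac wK .$$

All these points lie in $\mathcal P$.

Suppose that $\sum_{n\in I}p_n\Phi_jh_n=0$ for some probability vector $p$. Then

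$$X'=X+\Big(\sum_{n\in I}p_nh_n\Big)e_j^{\mathsf T}$$

lies in $\mathcal P$ and has the same measurements as $X$. It differs from $X$ by $\pm p_n$ in position $(n,j)$ for each $n\in I$, so $X'\ne X$. By (10), $F$ does not recover $X$. Recovery therefore implies the event

$$\mathcal E=\big\{0\notin\operatorname{conv}\{\Phi_jh_n:n\in I\}\big\}.$$

*Step 4: The probability of $\mathcal E$.* The event is empty if $M_j=0$. Otherwise, scale $\Phi_j$ to have entries of unit variance. The $M_j\times K'$ matrix with columns $\Phi_jh_n$ has independent centered Gaussian rows with covariance

$$\mathrm{Id}+\frac{k}{K^2}\mathbf 1\mathbf 1^{\mathsf T}.$$

This covariance has one eigenvalue $1+\kappa$, where $\kappa=kK'/K^2\le k/K\le1/2$. Its other eigenvalues are $1$.

Let $R$ be the density of this matrix with respect to the standard Gaussian law $\Pr_0$. A one-dimensional Gaussian integral for each row gives

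$$\mathbb E_0R^2=(1-\kappa^2)^{-M_j/2}\le e^{\kappa^2M_j}\le e^{k^2/(2K)},$$

where we used $M_j\le K/2$. Since $K'-2M_j\ge\Delta+k$, inequality (2) gives $\Pr_0(\mathcal E)\le e^{-(\Delta+k)^2/(2K)}$. By the Cauchy–Schwarz inequality,

$$\Pr(\mathcal E)\le\exp\left(\frac{k^2-(\Delta+k)^2}{4K}\right)\le e^{-\Delta^2/(4K)}.\qquad∎$$

### C. Proof of Theorem 3

Put $D=K\ln(JN/K)$ and $\delta=1/100$. By (6), $M/\mu$ exceeds any prescribed constant multiple of $D$ when $C$ is large. Also $\sqrt\mu\le\delta/3$ when $J_0$ is large.

Write $H\in\Sigma-\Sigma$ as $H_1+H_2$, the differences of the common parts and of the innovations. The matrix $H_1$ has at most $2K$ nonzero rows. By Lemma 1, each of its columns has squared norm at most $\mu\|H_1\|^2$. The matrix $H_2$ has at most two nonzero columns, each $2k$-sparse.

*The common part.* The possible $H_1$ form a union of at most $\big(\binom NK2^{tK}\big)^2$ subspaces of dimension at most $2K(t+2)$. Their unit spheres have $1/4$-nets with $e^{O(D)}$ points in total.

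For a fixed unit $H_1$, the variable $\|\Phi H_1\|^2$ is a weighted average of independent $\chi^2_M/M$ variables, with all weights at most $\mu$. As in [15], Bernstein's inequality shows that it is within $\delta/2$ of $1$, except with probability $2e^{-cM/\mu}$. The supremum of the absolute value of a quadratic form on a sphere is at most twice its maximum on a $1/4$-net. A union bound gives

$$\big|\|\Phi H_1\|^2-\|H_1\|^2\big|\le\delta\|H_1\|^2\quad\text{for all }H_1.\tag{11}$$

*The innovation part.* Condition (6) makes $M$ exceed a large multiple of $k\ln(eN/k)+\ln J$. Every $\Phi_j$ then has restricted isometry constant at most $\delta$ on $2k$-sparse vectors [16]. So (11) also holds for all $H_2$.

*The cross terms.* Apply (3) with $x=(\delta/3)\sqrt{M/\mu}$, and take a union bound over all sensors and all sets of at most $2K$ columns. There are $e^{O(D)}$ such choices. Every resulting submatrix has operator norm at most

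$$1+\sqrt{2K/M}+\frac{\delta}{3\sqrt\mu}\le\frac{\delta}{\sqrt\mu}.$$

Only the two columns supporting $H_2$ contribute to the cross terms. Therefore

$$|\langle\Phi H_1,\Phi H_2\rangle|\le2\delta\|H_1\|\|H_2\|,\qquad|\langle H_1,H_2\rangle|\le\delta\|H_1\|\|H_2\| .$$

The three events above hold together with probability at least $1-e^{-cM}$. On their intersection,

$$\big|\|\Phi H\|^2-\|H\|^2\big|\le4\delta\big(\|H_1\|^2+\|H_2\|^2\big)\le\frac{4\delta}{1-\delta}\|H\|^2,$$

which proves (7).

*Convergence.* We follow the argument of [14]. Expanding the squares shows that $X^{(r+1)}$ minimizes

$$Q(U)=\|Y-\Phi U\|^2+1.1\|U-X^{(r)}\|^2-\|\Phi(U-X^{(r)})\|^2$$

over $U\in\Sigma$. Let $\rho_r=\|Y-\Phi X^{(r)}\|$. By (7),

$$\rho_{r+1}^2\le Q(X^{(r+1)})\le Q(X)\le\|\xi\|^2+\tfrac29\|\Phi(X-X^{(r)})\|^2 .$$

Hence $\rho_{r+1}\le\frac12\rho_r+\frac32\|\xi\|$, and so $\rho_r\le2^{-r}\|Y\|+3\|\xi\|$. Finally, (7) gives $\|X^{(r)}-X\|\le(\rho_r+\|\xi\|)/\sqrt{0.9}$. ∎

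### D. Proof of Theorem 4

*The sensor sets.* The matrix $A$ is lower triangular and Toeplitz, with generating series $1+\zeta/(1-\zeta^2)$. The reciprocal series is

$$1-\frac{\zeta}{1+\zeta-\zeta^2}=1+\sum_{m\ge1}(-1)^mf_m\zeta^m .$$

Thus $|(A^{-1})_{q1}|=f_{q-1}$. Since $A$ is invertible, the indicators of $\Pi_0,\dots,\Pi_q$ form a basis of the vectors that are constant on each group.

For $u\in\mathbb R^J$, write $u(\Pi)=\sum_{j\in\Pi}u_j$. Then $u(\Pi_0)-u(\Pi_l)=\sum_iA_{li}u(G_i)$. Inverting this relation gives constants $\beta_l$ with

$$u(G_q)=\sum_{l=0}^q\beta_l\,u(\Pi_l),\qquad|\beta_1|=f_{q-1}\ge10\sqrt J.\tag{12}$$

Note also that $G_q\subset\Pi_1$.

*Two likely events.* Scale all $\Phi_j$ to have entries of unit variance. Let $I$ be a set of $N/2$ coordinates with the smallest weights $w_{n,1}$, and let $\omega>0$ be the largest of these weights.

Let $\Psi$ be the matrix formed by placing $\Phi_j^{\mathsf T}$, $j\in\Pi_1$, side by side. It has at most $N/100$ columns. Let $\Psi_I$ consist of its rows in $I$. By (3), with probability at least $1-2e^{-cN}$,

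$$\|\Psi\lambda\|\le2\sqrt N\|\lambda\|,\qquad\|\Psi_I\lambda\|\ge\tfrac12\sqrt N\|\lambda\|\qquad\text{for all }\lambda.\tag{13}$$

Call a coordinate $n\notin I$ *marked* if it is active and the true components satisfy

$$\Big|\sum_l\beta_lw_{n,l}\operatorname{sign}z_{\Pi_l}(n)\Big|\ge10\sqrt J\,\omega .$$

Given the other signs, at least one of the two signs of $z_{\Pi_1}(n)$ gives this inequality. The coordinates outside $I$ are therefore marked independently, each with probability at least $1/(2J)$. By Chernoff's bound, at least $K/5$ are marked, with probability at least $1-e^{-cK}$.

Assume that both events hold and that every minimizer of (8) yields $X$. We derive a contradiction.

*A sparse minimizer.* A basic optimal solution of the linear program has at most $\sum_jM_j\le Ks'/100$ nonzero entries. In each row its innovation part is constant on each group, because $X$ and the common part both are. That innovation part is therefore either zero or has at least $s'$ nonzero entries.

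So the innovation part vanishes in all but at most $K/100$ rows. In the rows where it vanishes, linear independence forces the components to equal the true ones. This covers at least $0.19K$ marked rows.

*The dual solution.* By linear programming duality, there are vectors $\lambda_j\in\mathbb R^{M_j}$ such that the numbers $u_{n,j}=(\Phi_j^{\mathsf T}\lambda_j)(n)$ satisfy $|u_n(\Pi_l)|\le w_{n,l}$. Wherever the solution has $z_{\Pi_l}(n)\ne0$, they also satisfy

$$u_n(\Pi_l)=w_{n,l}\operatorname{sign}z_{\Pi_l}(n).$$

Applying (12) on the marked rows found above gives

$$\sum_nu_n(G_q)^2\ge0.19K\cdot100J\omega^2=19N\omega^2.\tag{14}$$

On the other hand, let $\lambda=(\lambda_j)_{j\in\Pi_1}$. Every entry of $\Psi_I\lambda$ is at most $\omega$ in absolute value, so (13) gives $\|\lambda\|^2\le2\omega^2$. Since $G_q\subset\Pi_1$, the vector $(u_n(G_q))_n$ equals $\Psi\lambda'$, where $\lambda'$ keeps only the blocks of $\lambda$ in $G_q$. By (13), its squared norm is at most $8N\omega^2$. This contradicts (14). ∎
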